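\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{informaltheorem}{Informal Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{Reducing Revenue to Welfare Gain and Back:\\ The Approximability of Revenue in Settings Closed under Copying}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai, Daskalakis and Weinberg~\cite{CDW13a} reduced approximate revenue maximization to approximate welfare maximization, provided that the welfare algorithm keeps its guarantee on negative weights. We show that this is more than revenue requires, and we identify the problem that should take its place. In \emph{gain maximization} one is given a list of non-negative valuations and picks an outcome for each. The goal is to maximize the welfare of the matched pairs minus the welfare of randomly rematched pairs.

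For independent bidders with explicitly listed types, an $\alpha$-approximation for gain yields an interim individually rational, $\epsilon$-BIC mechanism with an $\alpha-\epsilon$ fraction of the optimal revenue. Conversely, an $\alpha$-approximation for the revenue from one bidder, in polynomially many copies of the setting, yields an $\alpha$-approximation for gain, up to an arbitrarily small additive error. So the two problems have \emph{exactly the same approximation threshold} in every class of settings that is closed under copying and lets a bidder hold any valuation from a given convex cone.

As consequences, revenue with pairwise complements over $n$ goods has an $\Omega(1/\log n)$-approximation, although welfare with negative weights is NP-hard to approximate there within $n^{1-\gamma}$ for every $\gamma>0$. For cuts in bipartite graphs, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the threshold for revenue is the reciprocal of Grothendieck's constant.
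\end{abstract}

\section{Introduction}\label{sec:intro}

A seller must choose an outcome and charge bidders whose valuations are private but are drawn from known distributions. How much of the optimal expected revenue can she obtain in polynomial time? Myerson~\cite{Mye81} turned the single-parameter version of this problem into welfare maximization on transformed inputs. Cai, Daskalakis and Weinberg did the same for multi-dimensional bidders~\cite{CDW12} and then made their reduction preserve approximation ratios~\cite{CDW13a,CDW13b}.

Their reduction comes with a condition. The transformed, or \emph{virtual}, valuations can be negative, and the welfare algorithm must keep its guarantee on them. We call this the \emph{signed} welfare problem. As observed in~\cite{CDW13a}, the condition is harmless for additive bidders under downward-closed constraints, since anything of negative weight can be withheld. In many other settings it cannot be:
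\begin{enumerate}
\item \emph{Pairwise complements.} An outcome is a subset of $n$ goods. A valuation puts non-negative weights on goods and on pairs of goods. A pair cannot be withheld while both of its members are provided.
\item \emph{Bipartite cuts.} An outcome splits the vertices of a given bipartite graph into two groups. A valuation puts non-negative weights on edges and collects the weight of the edges that are cut. A subset of a cut need not be a cut.
\item \emph{Network goods.} An outcome is a set of bidders to be served. A served bidder has a non-negative value for the service and for each other bidder who is served.
\end{enumerate}
In each example ordinary welfare maximization is trivial. In the first and third, the signed problem contains maximum independent set, so the reduction gives next to nothing. Is revenue really that hard there? More generally, is there an optimization problem, free of incentives, whose approximability \emph{is} that of revenue?

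To state the question, let $\F$ be a finite set of outcomes that includes a null outcome $\emptyset$. Let $\V$ be a set of non-negative valuations on $\F$ that vanish at $\emptyset$, closed under non-negative linear combinations. We call $(\F,\V)$ a \emph{setting}. We assume neither additivity nor downward closure.

\medskip\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Revenue Maximization.} Given independent distributions $\D_1,\dots,\D_m$ with explicitly listed supports in $\V$, find a Bayesian incentive compatible (BIC), interim individually rational (IR) mechanism with maximum expected revenue.
\end{minipage}}\medskip

\begin{definition}[Gain]\label{def:gain}
Let $u_1,\dots,u_r\in\V$ have average $\bar u$. The \emph{gain} of outcomes $x_1,\dots,x_r\in\F$ is
\[
G=\frac1r\sum_{c}u_c(x_c)-\frac1{r^2}\sum_{c,c'}u_{c'}(x_c)=\frac1r\sum_c (u_c-\bar u)(x_c).
\]
We write $G^*$ for the largest gain over all choices of outcomes.
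\end{definition}

Gain is the part of the welfare that comes from giving the right outcome to the right valuation. Our main result is stated formally as Theorems~\ref{thm:forward}--\ref{thm:equiv} in Section~\ref{sec:theorems}.

\begin{informaltheorem}\label{inf:main}
In every setting, black-box access to an $\alpha$-approximation for gain yields, for any number of bidders, an IR and $\epsilon$-BIC mechanism with an $\alpha-\epsilon$ fraction of the optimal revenue. Conversely, such a guarantee for one bidder, in polynomially many copies of the setting, yields an $\alpha$-approximation for gain, up to an arbitrarily small additive error. Hence revenue and gain have the same approximation threshold in every class of settings that is closed under copying.
\end{informaltheorem}

Closure under copying is a mild condition. For problems on graphs it asks for closure under disjoint unions. Coverage, submodular, XOS and subadditive valuations over bundles all satisfy it.

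The theorem lets a seller use algorithms that the signed problem rules out. An algorithm for the signed problem must approximate the advantage of the best outcome over $\emptyset$. For gain it is enough to approximate the advantage over \emph{any} fixed lottery, such as a uniformly random outcome (Lemma~\ref{lem:center}). Known algorithms and hardness results for that objective now apply to revenue.

\begin{informaltheorem}\label{inf:apps}
For IR, $\epsilon$-BIC mechanisms and explicitly listed, independent types:
\begin{enumerate}
\item[(a)] Revenue with pairwise complements has an $\Omega(1/\log n)$-approximation. Some polylogarithmic loss is necessary unless NP has randomized quasi-polynomial algorithms.
\item[(b)] Revenue for bipartite cuts can be approximated to every constant ratio below $1/K_G$, where $K_G$ is Grothendieck's constant. No constant above $1/K_G$ is possible, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
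\item[(c)] For one OXS bidder over $n$ items, polynomially many value and demand queries cannot guarantee an $n^{\gamma-1}$ fraction of the optimal revenue, for any fixed $\gamma\in(0,1)$.
\end{enumerate}
\end{informaltheorem}

\paragraph{Bidders with Restricted Interests:} The reduction from revenue to gain covers bidders who care about only part of the outcome. The converse uses one bidder who may hold any valuation in $\V$. If that is forbidden, revenue can be easier than gain, and we prove two results for this case (Theorems~\ref{thm:ca} and~\ref{thm:network}).

The first concerns combinatorial auctions with monotone valuations, where each of $m$ bidders values only her own bundle. Up to a factor $O(\log m)$, revenue is no harder than the harder of ordinary welfare and gain over single bundles. This gives an $\Omega(1/\log(mn))$-approximation for auctions with pairwise complements. The second result is a constant-factor approximation for network goods. In both, the numbers that make up one bidder's type may be arbitrarily correlated.

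\subsection{Approach and Techniques}

The reduction of~\cite{CDW13a} shrinks the polytope of feasible interim rules toward the origin by a factor $\alpha$. Revenue does not single out the origin. If we run an optimal mechanism with probability $\alpha$, and otherwise hand out a fixed lottery for free, incentives are intact and we earn $\alpha\cdot\opt$. The dual form of this remark is that the virtual valuations that matter have \emph{non-negative mean}. Section~\ref{sec:responder} gives a reduction that meets only such virtual valuations.

A single virtual valuation can still be arbitrary, so we do not optimize it alone. In Section~\ref{sec:plant} we hide it among many simulated ones and append one more function that makes the list sum to zero. Since the mean is non-negative, the appended function is nearly non-positive, so the algorithm cannot collect its guarantee there. Adding a common valuation to every entry turns the list into an instance of gain.

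For the converse, the obstacle is that a seller can earn revenue without personalizing anything, and this revenue may dwarf $G^*$. In Section~\ref{sec:converse} we place $L$ groups of types at widely separated scales. Each type spreads $u_1,\dots,u_r$ over copies of the setting, and the arrangements used at different scales are pairwise independent. An outcome tailored to one scale then looks randomly matched to every other scale. As a result the seller can collect the gain $L$ times, and everything else only once.

\subsection{Related Work}

\subsubsection{Reductions from Revenue to Welfare}
The closest work is~\cite{CDW13a}, with its extension to general valuations in~\cite{CDW13b}. Their hypothesis implies ours. We use the implicit forms of~\cite{CDW13b}, but replace the ellipsoid algorithm by Blackwell's approachability procedure~\cite{Bla56}. That virtual valuations have non-negative mean can also be read off from flow conservation in the duality of Cai, Devanur and Weinberg~\cite{CDW16}. Haghpanah et al.~\cite{HIMM11} already exploited the difference between pointwise and average virtual welfare, for single-parameter bidders with network externalities.

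\subsubsection{Hardness of Revenue Maximization}
Revenue from one submodular bidder was shown to be inapproximable in~\cite{CDW13b}. Collina and Weinberg~\cite{CW20} extended this to matroid-based valuations. They reduce the signed problem to revenue for suitable classes, using scaled disjoint unions followed by \emph{item truncation}. Informal Theorem~\ref{inf:apps}(a) shows that scaling and disjoint unions alone cannot give such a reduction unless $\mathrm{NP}\subseteq\mathrm{BPP}$. OXS valuations are not closed under item truncation, and for them~\cite{CW20} reports only the hardness of exact revenue maximization. Our part (c) feeds their hard pair of OXS valuations to our converse. The use of separated scales with nearly orthogonal types goes back to Briest et al.~\cite{BCKW10} and Hart and Nisan~\cite{HN13}.

\subsubsection{Advantage over a Random Outcome}
Our applications use as black boxes the algorithms of Charikar and Wirth~\cite{CW04}, Alon and Naor~\cite{AN06} and Raghavendra and Steurer~\cite{RS09}, and the hardness results of~\cite{ABHKS05,RS09}. Theorem~\ref{thm:ca} combines our main reduction with the surrogate matchings of~\cite{BH11,HKM11}, reserve prices as in~\cite{BH11}, and a core--tail split in the style of Li and Yao~\cite{LY13}.

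\section{Preliminaries and Notation}\label{sec:notation}

\subsection{Revenue}
Outcomes have descriptions of polynomial size. A valuation can be evaluated at an outcome, with a rational answer of polynomial size. We assume that explicit rational distributions can be sampled exactly. For a lottery $X$ over $\F$, $v(X)$ is the expected value of $v$. We write $M(v)=\max_{x\in\F}v(x)$.

Bidder $i$ has type set $T_i\subseteq\V$, and has type $t$ with probability $f_i(t)>0$. Let $K=\sum_i|T_i|$ and $\D=\times_i\D_i$. An allocation rule is a randomized map from type profiles to $\F$. It induces a lottery $X_i(s)$ when bidder $i$ reports $s$ and the other reports are drawn from the prior. Let $p_i(s)$ be her expected payment. A mechanism is \emph{IR} and \emph{$\epsilon$-BIC} if, for all $i$ and $t,s\in T_i$,
\[
t(X_i(t))-p_i(t)\ge0
\quad\text{and}\quad
t(X_i(t))-p_i(t)\ge t(X_i(s))-p_i(s)-\epsilon M(t).
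\]
The slack is measured against the type's own values, and not against the largest value in the prior. $\opt$ is the largest expected revenue of an IR, $0$-BIC mechanism.

\begin{definition}\label{def:rev}
Revenue is \emph{$\alpha$-approximable} if a randomized algorithm, given an instance and $\epsilon>0$, outputs with probability at least $1-\epsilon$ an IR, $\epsilon$-BIC mechanism with revenue at least $(\alpha-\epsilon)\opt$. The algorithm and the mechanism must run in time polynomial in the input size and $1/\epsilon$.
\end{definition}

\begin{fact}\label{fact:opt}
$\opt\le\sum_{i}\sum_{t\in T_i}f_i(t)M(t)\le K\cdot\opt$.
\end{fact}
\begin{proof}
The first inequality follows from IR. For the second, let bidder $i$ choose between $\emptyset$ for free and the best outcome of type $t$ at price $M(t)$, and charge nobody else. This earns at least $f_i(t)M(t)$.
\end{proof}

\subsection{Gain}
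\begin{definition}\label{def:gainalg}
An \emph{$\alpha$-gain algorithm} takes $u_1,\dots,u_r\in\V$ and $\delta>0$, runs in time polynomial in the input size and $1/\delta$, and outputs outcomes with $\E[G]\ge\alpha G^*-\delta\max_cM(u_c)$.
\end{definition}

Choosing $\emptyset$ for every valuation shows that $G^*\ge0$. Also $|G|\le\max_cM(u_c)$ always.

\begin{lemma}\label{lem:center}
Fix a lottery $X_0$. Suppose that a polynomial-time algorithm $A$ satisfies
\[
\E[w(A(w))]-w(X_0)\ge\alpha\Big(\max_{x\in\F}w(x)-w(X_0)\Big)
\]
whenever $w$ is a difference of two valuations in $\V$. Then there is an $\alpha$-gain algorithm.
\end{lemma}
\begin{proof}
Set $x_c=A(u_c-\bar u)$ and average the guarantee over $c$. The terms $(u_c-\bar u)(X_0)$ sum to zero.
\end{proof}

The hypothesis of~\cite{CDW13a,CDW13b} is the case $X_0=\emptyset$.

\begin{definition}
The setting made of \emph{$R$ copies} of $(\F,\V)$ has outcomes $\F^R$ and valuations $(x_1,\dots,x_R)\mapsto\sum_jv_j(x_j)$, where $v_j\in\V$. A class of settings is \emph{closed under copying} if, from a member and $R$ in unary, one can construct in polynomial time a member with outcomes $\F^R$ whose valuations include these.
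\end{definition}

\section{Approximately Maximizing Revenue using a Responder}\label{sec:responder}

Fix $\epsilon\in(0,1)$ and let $\kappa=\epsilon/4$. We may assume that some type is non-zero. Throughout this section we suppose that, for each type $t$, we know an outcome $o_t$ with
\begin{equation}\label{eq:scale}
t(o_t)\ge\kappa M(t).
\end{equation}
Put $\hat M(t)=t(o_t)/\kappa$, so that $M(t)\le\hat M(t)\le M(t)/\kappa$. Let $\hat t=t/\hat M(t)$, with $\hat t=0$ if $t=0$. Then $\hat t$ lies in $\V$ and takes values in $[0,1]$.

\subsection{Responders}
The \emph{implicit form} of an allocation rule is the vector $\pi\in[0,1]^d$, $d=\sum_i|T_i|^2$, with entries $\pi_i(t,s)=\hat t(X_i(s))$. A vector $w\in\mathbb{R}^d$ defines the virtual valuations
\[
\phi_{i,s}=\frac1{f_i(s)}\sum_{t\in T_i}w_i(t,s)\,\hat t,
\qquad
\Phi_{\vec s}=\sum_i\phi_{i,s_i}.
\]
Expanding the definitions, an allocation rule $x(\cdot)$ with implicit form $\pi$ satisfies
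\begin{equation}\label{eq:virtual}
w\cdot\pi=\E_{\vec s\sim\D}\big[\Phi_{\vec s}(x(\vec s))\big].
\end{equation}

\begin{definition}
A vector $w$ is \emph{admissible} if $\sum_{s}w_i(t,s)\ge0$ for all $i$ and $t\in T_i$. An \emph{$\alpha$-responder} takes an admissible $w\in[-1,1]^d$ and $\delta>0$. It returns an allocation rule whose implicit form satisfies
\[
w\cdot\pi\ge\alpha\,\E_{\vec s\sim\D}\big[\max_x\Phi_{\vec s}(x)\big]-\delta .
\]
The responder and the rule run in time polynomial in the input size and $1/\delta$.
\end{definition}

For admissible $w$, the mean $\E_{s\sim\D_i}[\phi_{i,s}]=\sum_t\big(\sum_sw_i(t,s)\big)\hat t$ is a non-negative combination of bidder $i$'s types.

\begin{proposition}\label{prop:responder}
Given outcomes satisfying~\eqref{eq:scale} and an $\alpha$-responder, one can compute, with probability at least $1-\epsilon$, an IR and $\epsilon$-BIC mechanism with revenue at least $(\alpha-2\epsilon)\opt$.
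\end{proposition}

\subsection{The Search}
For a revenue target $\rho$, let $C_\rho$ be the set of all $\pi\in\mathbb{R}^d$ for which there are prices $p$ with
\begin{align*}
\hat M(t)\pi_i(t,t)-p_i(t)&\ge\max\big\{0,\ \hat M(t)\pi_i(t,s)-p_i(s)\big\}\qquad\text{for all $i$ and $t,s\in T_i$},\\
\textstyle\sum_{i,t}f_i(t)p_i(t)&\ge\rho .
\end{align*}
This is a polyhedron. It is important that we do not intersect it with $[0,1]^d$. Set
\[
\zeta=\frac{\epsilon\kappa}{4K},\qquad \delta=\frac{\zeta^2}{4d},\qquad N=\Big\lceil\frac{8d}{\zeta^2}\Big\rceil .
\]

\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textsc{Search}$(\rho)$: Fail if $C_\rho$ is empty. Let $A_1$ always output $\emptyset$. For $k=1,\dots,N$:
\begin{enumerate}
\item Estimate the implicit form $\pi^k$ of $A_k$ by $\tilde\pi^k\in[0,1]^d$, with $\|\tilde\pi^k-\pi^k\|_2\le\delta$.
\item Let $a^k$ be the average of $\tilde\pi^1,\dots,\tilde\pi^k$. Let $c^k$ be the nearest point of $C_\rho$ to $a^k$, and let $w^k=c^k-a^k$.
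\item If $\|w^k\|_2\le\zeta$, succeed. Return $A_1,\dots,A_k$ and prices that witness $c^k\in C_\rho$.
\item Otherwise let $A_{k+1}$ be the responder's answer to $w^k/\|w^k\|_\infty$ and $\delta$.
\end{enumerate}
Fail if no iteration succeeds.
\end{minipage}}\medskip

The estimates are obtained by sampling (Section~\ref{sec:runtime}). For the rest of this section we assume that they are all accurate.

\begin{lemma}\label{lem:admissible}
Every $w^k$ is admissible.
\end{lemma}
\begin{proof}
Since $c^k$ is the projection of $a^k$ onto a convex set,
\begin{equation}\label{eq:proj}
w^k\cdot c\ge w^k\cdot c^k\qquad\text{for all }c\in C_\rho .
\end{equation}
Fix $i$ and $t$, and add $1$ to $c^k_i(t,s)$ for every $s$. This raises the utility of type $t$ by $\hat M(t)\ge0$ for every report, and affects no other type. So the new point is in $C_\rho$, and~\eqref{eq:proj} gives $\sum_sw^k_i(t,s)\ge0$.
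\end{proof}

\begin{lemma}\label{lem:success}
If $\rho\le\alpha\opt$, then \textsc{Search}$(\rho)$ succeeds.
\end{lemma}
\begin{proof}
Let $\pi^*$ be the implicit form of an optimal mechanism. Scaling its prices by $\alpha$ shows that $\alpha\pi^*\in C_\rho$. Write $\Delta_k=\|w^k\|_2$. Both $a^k$ and $\alpha\pi^*$ lie in $[0,1]^d$, so $\Delta_k\le\sqrt d$ and $\|\tilde\pi^{k+1}-c^k\|_2\le2\sqrt d$. The responder's guarantee, \eqref{eq:virtual} and~\eqref{eq:proj} give
\[
w^k\cdot\tilde\pi^{k+1}\ \ge\ w^k\cdot\alpha\pi^*-2\delta\Delta_k\ \ge\ w^k\cdot c^k-2\delta\sqrt d .
\]
As $c^k\in C_\rho$, we have $\Delta_{k+1}\le\|a^{k+1}-c^k\|_2$, and so
\[
(k+1)^2\Delta_{k+1}^2\le\big\|-kw^k+(\tilde\pi^{k+1}-c^k)\big\|_2^2\le k^2\Delta_k^2+4k\delta\sqrt d+4d .
\]
If the search reaches iteration $N$, summing over $k$ gives $\Delta_N^2\le4d/N+2\delta\sqrt d\le\zeta^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:responder}]
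Let $Z=\sum_{i,t}f_i(t)\hat M(t)$. By Fact~\ref{fact:opt}, $\opt\le Z\le K\opt/\kappa$. Run \textsc{Search} on every multiple of $\epsilon\kappa Z/K$ in $[0,Z]$, and keep the largest $\rho$ for which it succeeds. By Lemma~\ref{lem:success}, $\rho\ge(\alpha-\epsilon)\opt$. Let $A_1,\dots,A_k$ and $p$ be the output.

The mechanism charges $(1-\epsilon)p$. With probability $1-\epsilon$ it runs a uniformly random rule among $A_1,\dots,A_k$. With probability $\epsilon$ it ignores the reports and outputs a uniformly random one of the $K$ outcomes $o_t$. Its revenue is at least $(1-\epsilon)\rho\ge(\alpha-2\epsilon)\opt$.

The average of $\pi^1,\dots,\pi^k$ is within $\zeta+\delta\le2\zeta$ of $c^k$ in every coordinate. So type $t$ gains at most $4\zeta\hat M(t)\le\epsilon M(t)$ by lying. Her utility from telling the truth is at least
\[
-2\zeta\hat M(t)+\frac\epsilon K\,t(o_t)=\Big(\frac{\epsilon\kappa}K-2\zeta\Big)\hat M(t)\ge0 .\qedhere
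\]
\end{proof}

\section{Building a Responder from a Gain Algorithm}\label{sec:plant}

Suppose now that we have an $\alpha$-gain algorithm. We may assume $\alpha\ge\epsilon$, since otherwise the mechanism that does nothing meets Definition~\ref{def:rev}.

\begin{lemma}\label{lem:scale}
With probability at least $1-\epsilon$, outcomes satisfying~\eqref{eq:scale} can be found with $O(\epsilon^{-1}\log(2K/\epsilon))$ calls per type.
\end{lemma}
\begin{proof}
On the list $(t,0)$ we have $G=(t(x_1)-t(x_2))/4$ and $G^*=M(t)/4$. With accuracy $\epsilon/8$, the algorithm therefore returns $x_1$ with $\E[t(x_1)]\ge\epsilon M(t)/2$. As $t(x_1)\le M(t)$, the event $t(x_1)\ge\epsilon M(t)/4$ has probability at least $\epsilon/4$. Repeat, and keep the best outcome.
\end{proof}

\begin{lemma}\label{lem:plant}
An $\alpha$-gain algorithm yields an $\alpha$-responder.
\end{lemma}
\begin{proof}
Let $w\in[-1,1]^d$ be admissible. Rare types can have very large virtual valuations, so we first change the measure. Put
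\[
\omega(\vec s)=\sum_i\frac1{f_i(s_i)},\qquad \tilde\D(\vec s)=\frac{\D(\vec s)\,\omega(\vec s)}K,\qquad \psi_{\vec s}=\frac{\Phi_{\vec s}}{\omega(\vec s)} .
\]
To sample $\tilde\D$, pick one of the $K$ pairs $(i,s_i)$ uniformly and draw the other types from the prior. For every allocation rule, \eqref{eq:virtual} gives
\begin{equation}\label{eq:tilt}
w\cdot\pi=K\,\E_{\tilde\D}\big[\psi_{\vec s}(x(\vec s))\big],
\qquad
\E_\D\big[\max_x\Phi_{\vec s}(x)\big]=K\,\E_{\tilde\D}\big[\max_x\psi_{\vec s}(x)\big].
\end{equation}
We have $\psi_{\vec s}=\sum_{i,t}\lambda_{it}(\vec s)\,\hat t$, where
\[
\lambda_{it}(\vec s)=\frac{w_i(t,s_i)}{f_i(s_i)\,\omega(\vec s)}\in[-1,1],
\qquad
\E_{\tilde\D}[\lambda_{it}]=\frac1K\sum_sw_i(t,s)\ge0 .
\]

\emph{The rule.} Let $h=\lceil4K^4/\delta^2\rceil$. Place the reported profile at a uniformly random position in a list of $h$ profiles, and fill the other positions with independent draws from $\tilde\D$. Let $\psi_1,\dots,\psi_h$ be the functions of these profiles. Define
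\[
\psi_0=-\sum_{c=1}^h\psi_c,\qquad b=h\sum_{i,t}\hat t,\qquad u_c=b+\psi_c\quad(0\le c\le h).
\]
Each $u_c$ is a combination of the $\hat t$ with coefficients in $[0,2h]$. Thus $u_c\in\V$ and $M(u_c)\le2hK$. Run the gain algorithm on $u_0,\dots,u_h$ with accuracy $\delta'=\delta/(4K^2(h+1))$. Output the outcome at the position of the reported profile.

\emph{The analysis.} Here $\bar u=b$, so $(h+1)G=\sum_{c=0}^h\psi_c(x_c)$. Taking $x_0=\emptyset$ shows that $(h+1)G^*\ge\sum_{c\ge1}\max_x\psi_c(x)$. Hence, for every list,
\[
\E\Big[\sum_{c=1}^h\psi_c(x_c)\Big]\ge\alpha\sum_{c=1}^h\max_x\psi_c(x)-\max_x\psi_0(x)-2h(h+1)K\delta' .
\]
By~\eqref{eq:tilt} we should evaluate the rule on a report drawn from $\tilde\D$. The $h$ profiles are then i.i.d., and the position of the report is independent of the list. So the left side, averaged over lists, is $h\,\E_{\tilde\D}[\psi_{\vec s}(x(\vec s))]$.

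The coefficient of $\hat t$ in $\psi_0$ has non-positive mean and variance at most $h$. Its positive part therefore has expectation at most $\sqrt h$, and $\E[\max_x\psi_0(x)]\le K\sqrt h$. Multiplying by $K/h$,
\[
w\cdot\pi\ge\alpha\,\E_\D\big[\max_x\Phi_{\vec s}(x)\big]-\frac{K^2}{\sqrt h}-2(h+1)K^2\delta' .
\]
Each of the last two terms is at most $\delta/2$.
\end{proof}

\section{Approximately Maximizing Gain using Revenue}\label{sec:converse}

Let $u_1,\dots,u_r\in\V$, let $M=\max_cM(u_c)$, and fix an integer $L\ge2$. Let $q\le2r$ be the smallest prime with $q\ge r$. Pad the list to length $q$ with copies of $\bar u$. This leaves $\bar u$ and $M$ unchanged and multiplies every gain by $r/q$. In this section $G$ and $G^*$ refer to the padded list, which we index by the field $\mathbb{F}_q$.

\subsection{The Instance}
Let $e$ be the least integer with $q^e\ge L$. We index the copies by $U=\mathbb{F}_q\times\mathbb{F}_q^e$, so $|U|\le q^2L$. Choose distinct $\theta_1,\dots,\theta_L\in\mathbb{F}_q^e$, and let $g_\ell(j_0,j')=j_0+\theta_\ell\cdot j'$. Any two of these linear forms are linearly independent. So for uniform $j\in U$ and $\ell\ne\ell'$, the pair $(g_\ell(j),g_{\ell'}(j))$ is uniform on $\mathbb{F}_q^2$.

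For $\ell\in[L]$, $a\in\mathbb{F}_q$ and $\vec x\in\F^U$, define
\[
v_{\ell,a}(\vec x)=\frac1{|U|}\sum_{j\in U}u_{g_\ell(j)+a}(x_j),
\qquad
b(\vec x)=\frac1{|U|}\sum_{j\in U}\bar u(x_j).
\]
These functions take values in $[0,M]$. For each $\ell$, the average of $v_{\ell,a}$ over $a$ is $b$.

There is one bidder. With probability $\nu L^{-\ell}/q$ she has type $(\ell,a)$ and valuation $L^\ell v_{\ell,a}$, where $\nu$ is the normalizing constant. Types that happen to have the same valuation can be merged without affecting what follows.

\begin{lemma}\label{lem:lower}
$\opt\ge\nu LG^*$.
\end{lemma}
\begin{proof}
Let $x^*_c$ maximize $u_c-\bar u$, and let $B=\frac1q\sum_c\bar u(x^*_c)\ge0$. For each $(\ell,a)$, offer the outcome $\vec y_{\ell,a}=(x^*_{g_\ell(j)+a})_{j\in U}$ at price $L^\ell G^*$. For $\ell'\ne\ell$, pairwise independence gives
\[
v_{\ell,a}(\vec y_{\ell',a'})=\frac1{q^2}\sum_{c,c'}u_c(x^*_{c'})=B .
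\]
At the same scale,
\[
v_{\ell,a}(\vec y_{\ell,a'})=B+\frac1q\sum_c(u_c-\bar u)(x^*_{c+a'-a})\le B+G^*,
\]
with equality when $a'=a$. So type $(\ell,a)$ has utility $L^\ell B\ge0$ for her own offer and at most $L^\ell B$ for any other. Each of the $L$ scales contributes $\nu G^*$ to the revenue.
\end{proof}

\subsection{Decoding a Mechanism}
Consider a mechanism that gives type $(\ell,a)$ the lottery $X_{\ell,a}$ at price $p_{\ell,a}$. To \emph{decode} it, choose $\ell\in[L]$ and $j\in U$ uniformly. For each $a$, sample an outcome from $X_{\ell,a}$ and assign its $j$-th component to the valuation $u_{g_\ell(j)+a}$. This assigns one outcome of $\F$ to each valuation in the list.

\begin{lemma}\label{lem:upper}
If the mechanism is IR and $(1/L)$-BIC, its revenue is at most $\nu(L\,\E[G]+3M)$, where $G$ is the gain of the decoded outcomes.
\end{lemma}
\begin{proof}
Define
\[
P_\ell=\frac1q\sum_a\frac{p_{\ell,a}}{L^\ell},\qquad
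B_\ell=\frac1q\sum_ab(X_{\ell,a}),\qquad
G_\ell=\frac1q\sum_a(v_{\ell,a}-b)(X_{\ell,a}).
\]
The revenue is $\nu\sum_\ell P_\ell$, and $\E[G]=\frac1L\sum_\ell G_\ell$. By IR, $P_\ell\le B_\ell+G_\ell\le M$.

For $\ell\ge2$, take the constraint that type $(\ell,a)$ gains at most $L^\ell M/L$ by reporting $(\ell-1,a')$. Divide it by $L^\ell$ and average over all pairs $(a,a')$. Since $v_{\ell,a}$ averages to $b$, we get
\[
B_\ell+G_\ell-P_\ell\ \ge\ B_{\ell-1}-\frac{P_{\ell-1}}L-\frac ML\ \ge\ B_{\ell-1}-\frac{2M}L .
\]
Add these inequalities to $B_1+G_1-P_1\ge0$. The terms $B_\ell$ telescope, which leaves
\[
\sum_\ell P_\ell\le\sum_\ell G_\ell+B_L+2M\le L\,\E[G]+3M.\qedhere
\]
\end{proof}

\section{Runtime}\label{sec:runtime}

\paragraph{From gain to revenue.} There are $O(K/\epsilon^2)$ calls to \textsc{Search}, each with $N=\poly(K,1/\epsilon)$ iterations. To estimate $\pi^k_i(t,s)$, fix the report $s$, draw the other reports from the prior, run $A_k$ and evaluate $\hat t$. By Hoeffding's inequality, $\poly(K,1/\epsilon)$ fresh samples per entry make all estimates accurate with probability at least $1-\epsilon$.

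We round the estimates to a fixed grid of inverse-polynomial width, so bit lengths do not build up over the iterations. Finding $c^k$ and its prices is a convex quadratic program of polynomial size, which can be solved exactly in polynomial time~\cite{KTK79}. The final mechanism makes at most one call to the gain algorithm, on $\poly(K,1/\epsilon)$ valuations.

\paragraph{From revenue to gain.} The instance has $qL$ types and at most $q^2L$ copies. Its scales and probabilities have $O(L\log L+\log q)$ bits. Decoding runs the mechanism $q$ times.

\section{Formal Theorem Statements}\label{sec:theorems}

All statements use the model of Section~\ref{sec:notation}: non-negative valuations, independent bidders, explicitly listed types, and approximability as in Definitions~\ref{def:rev} and~\ref{def:gainalg}.

\begin{theorem}\label{thm:forward}
In any setting $(\F,\V)$, given black-box access to an $\alpha$-gain algorithm, revenue is $\alpha$-approximable for any number of bidders. For one bidder, the mechanism can be made an explicit, exactly truthful menu.
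\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:scale} and~\ref{lem:plant} with Proposition~\ref{prop:responder}, using $\epsilon/2$ in place of $\epsilon$. The last sentence is proved in Appendix~\ref{app:exact}.
\end{proof}

\begin{theorem}\label{thm:converse}
Given $u_1,\dots,u_r\in\V$ and an integer $L\ge2$, one can construct, in time polynomial in the input size and $L$, a one-bidder instance in at most $4r^2L$ copies of $(\F,\V)$ with the following property. For any $\alpha\ge0$, from any IR and $(1/L)$-BIC mechanism with revenue at least $\alpha\opt$, one can sample outcomes with
\[
\E[G]\ge\alpha G^*-\frac6L\max_cM(u_c).
\]
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:lower} and~\ref{lem:upper} give $\E[G]\ge\alpha G^*-3M/L$ for the padded list. Multiply by $q/r\le2$.
\end{proof}

\begin{theorem}\label{thm:equiv}
For a class of settings that is closed under copying, and any constant $\alpha\in(0,1]$, the following are equivalent:
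\begin{enumerate}
\item[(i)] there is an $\alpha$-gain algorithm;
\item[(ii)] revenue is $\alpha$-approximable for any number of bidders;
\item[(iii)] revenue is $\alpha$-approximable for one bidder;
\item[(iv)] revenue is $\alpha$-approximable for one bidder by exactly truthful mechanisms.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:forward}, (i) implies (ii) and (iv). Each of these implies (iii). Given (iii), take $L\ge\max\{2,1/\alpha\}$ and run the algorithm with $\epsilon=1/L$ on the instance of Theorem~\ref{thm:converse}. The ratio $\alpha-1/L$ costs at most $M/L$ in expected gain, and the chance of failure costs at most $2M/L$. Hence
\begin{equation}\label{eq:nine}
\E[G]\ge\alpha G^*-9M/L .
\end{equation}
Taking $L\ge9/\delta$ gives (i).
\end{proof}

Inequality~\eqref{eq:nine} also holds when $\alpha$ depends on the size of the setting, with $\alpha$ evaluated on the copies. The values in the instance span an exponential range, so the converse does need a multiplicative revenue guarantee. That is the kind Theorem~\ref{thm:forward} provides.

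\begin{remark}
On the list $(v,v')$, with $w=v-v'$, the gain is $(w(x_1)-w(x_2))/4$. So a $1$-gain algorithm solves the signed problem up to an arbitrarily small additive error. In a class closed under copying, negative weights are therefore unavoidable at $\alpha=1$. Part (a) below shows that they can be avoided for smaller $\alpha$.
\end{remark}

\begin{theorem}\label{thm:apps}
\begin{enumerate}
\item[(a)] With pairwise complements over $n\ge2$ goods, revenue is $\Omega(1/\log n)$-approximable. For some $\gamma>0$ it is not $(\log n)^{-\gamma}$-approximable, even for one bidder, unless NP has randomized quasi-polynomial algorithms.
\item[(b)] For bipartite cuts, revenue is $\alpha$-approximable for every constant $\alpha<1/K_G$. Under the Unique Games Conjecture it is not $\alpha$-approximable for any constant $\alpha>1/K_G$, even for one bidder, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
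\item[(c)] Fix $\gamma\in(0,1)$. For one bidder with OXS types over $n$ items, accessed by value and demand queries, revenue is not $n^{\gamma-1}$-approximable.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:ca}
Consider a combinatorial auction with $n$ items and $m\ge2$ bidders. Each bidder values only her own bundle, with types from a cone $\V$ of monotone valuations. Suppose we have an $\alpha$-gain algorithm for $(2^{[n]},\V)$, and a polynomial-time algorithm that obtains in expectation a $\beta$ fraction of the optimal welfare for $m$ valuations from $\V$. Then revenue is $\Omega(\min\{\alpha,\beta/\log m\})$-approximable. In particular, it is $\Omega(1/\log(mn))$-approximable for pairwise complements.
\end{theorem}

Both hypotheses are needed, for classes closed under copying. Taking one bidder gives gain, by Theorem~\ref{thm:converse}, and taking one type per bidder gives welfare.

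\begin{theorem}\label{thm:network}
For network goods, revenue is $(1/514)$-approximable.
\end{theorem}

Network valuations are pairwise complements in which every pair that a bidder values includes herself. So Theorems~\ref{thm:apps}(a) and~\ref{thm:network} show that restricting the bidders' interests can change the threshold, under the assumption made in the former. Theorem~\ref{thm:apps} is proved in Appendix~\ref{app:apps}, and Theorems~\ref{thm:ca} and~\ref{thm:network} in Appendix~\ref{app:restricted}.

\begin{thebibliography}{99}\small
\bibitem{ABDR12} I.~Abraham, M.~Babaioff, S.~Dughmi and T.~Roughgarden. Combinatorial auctions with restricted complements. EC 2012.
\bibitem{AN06} N.~Alon and A.~Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.}, 2006.
\bibitem{ABHKS05} S.~Arora, E.~Berger, E.~Hazan, G.~Kindler and M.~Safra. On non-approximability for quadratic programs. FOCS 2005.
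\bibitem{BH11} X.~Bei and Z.~Huang. Bayesian incentive compatibility via fractional assignments. SODA 2011.
\bibitem{Bla56} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 1956.
\bibitem{BCKW10} P.~Briest, S.~Chawla, R.~Kleinberg and S.~M.~Weinberg. Pricing randomized allocations. SODA 2010.
\bibitem{CDW12} Y.~Cai, C.~Daskalakis and S.~M.~Weinberg. Optimal multi-dimensional mechanism design: reducing revenue to welfare maximization. FOCS 2012. arXiv:1207.5518.
\bibitem{CDW13a} Y.~Cai, C.~Daskalakis and S.~M.~Weinberg. Reducing revenue to welfare maximization: approximation algorithms and other generalizations. SODA 2013. arXiv:1305.4000.
\bibitem{CDW13b} Y.~Cai, C.~Daskalakis and S.~M.~Weinberg. Understanding incentives: mechanism design becomes algorithm design. FOCS 2013.
\bibitem{CDW16} Y.~Cai, N.~Devanur and S.~M.~Weinberg. A duality based unified approach to Bayesian mechanism design. STOC 2016.
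\bibitem{CW04} M.~Charikar and A.~Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. FOCS 2004.
\bibitem{CW20} N.~Collina and S.~M.~Weinberg. On the (in)-approximability of Bayesian revenue maximization for a combinatorial buyer. EC 2020. arXiv:2007.05164.
\bibitem{HIMM11} N.~Haghpanah, N.~Immorlica, V.~Mirrokni and K.~Munagala. Optimal auctions with positive network externalities. EC 2011.
\bibitem{HN13} S.~Hart and N.~Nisan. Selling multiple correlated goods: revenue maximization and menu-size complexity. arXiv:1304.6116.
\bibitem{HKM11} J.~Hartline, R.~Kleinberg and A.~Malekian. Bayesian incentive compatibility via matchings. SODA 2011.
\bibitem{KTK79} M.~Kozlov, S.~Tarasov and L.~Khachiyan. Polynomial solvability of convex quadratic programming. \emph{Dokl. Akad. Nauk SSSR}, 1979.
\bibitem{LY13} X.~Li and A.~C.-C.~Yao. On revenue maximization for selling multiple independently distributed items. \emph{PNAS}, 2013.
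\bibitem{Mye81} R.~Myerson. Optimal auction design. \emph{Math. Oper. Res.}, 1981.
\bibitem{RS09} P.~Raghavendra and D.~Steurer. Towards computing the Grothendieck constant. SODA 2009.
\bibitem{Zuc07} D.~Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. \emph{Theory of Computing}, 2007.
\end{thebibliography}

\appendix

\section{Exact Truthfulness for One Bidder}\label{app:exact}

We use the standard price-discounting argument, usually attributed to Nisan. Compute the mechanism with accuracy $\epsilon'=\epsilon^2/K$. Replace each lottery by the empirical distribution of enough samples that, with probability at least $1-\epsilon$, no value $t(X(s))$ moves by more than $\epsilon'M(t)$. Add the option $\emptyset$ at price $0$. Each type $t$ now prefers her own option to every other, up to $3\epsilon'M(t)$.

Multiply all prices by $1-\epsilon$ and let each type take her favorite option. Suppose that $t$ moves from $(X,p)$ to $(X',p')$, where $p,p'$ are the prices before the discount. Adding
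\[
t(X)-p\ge t(X')-p'-3\epsilon'M(t)
\quad\text{and}\quad
t(X')-(1-\epsilon)p'\ge t(X)-(1-\epsilon)p
\]
gives $p'\ge p-3\epsilon'M(t)/\epsilon$. By Fact~\ref{fact:opt}, the revenue is at least $(1-\epsilon)(\alpha-\epsilon'-3\epsilon)\opt$. Rescaling $\epsilon$ completes the proof of Theorem~\ref{thm:forward}.

\section{Proof of Theorem~\ref{thm:apps}}\label{app:apps}

For a real matrix $Q$, let $\|Q\|$ be the maximum of $x^\top Qy$ over vectors with entries in $[-1,1]$. It is attained at $\pm1$ vectors. For a square $Q$ with zero diagonal, let $\mathrm{QP}(Q)=\max_{y\in\{\pm1\}^n}y^\top Qy$. We use the following results.
\begin{itemize}
\item A randomized polynomial-time algorithm finds $y\in\{\pm1\}^n$ with $\E[y^\top Qy]\ge\Omega(1/\log n)\,\mathrm{QP}(Q)$~\cite{CW04}.
\item For some $\gamma_0>0$, approximating $\mathrm{QP}$ within $(\log n)^{\gamma_0}$ is NP-hard under quasi-polynomial reductions~\cite{ABHKS05}.
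\item For every constant $\alpha<1/K_G$, one can find in polynomial time $\pm1$ vectors with $\E[x^\top Qy]\ge\alpha\|Q\|$. Under the Unique Games Conjecture, any constant ratio above $1/K_G$ is NP-hard~\cite{RS09}. A ratio above $1/2$ was first obtained in~\cite{AN06}.
\end{itemize}

\paragraph{(a) Pairwise complements.} Write an outcome as $z\in\{0,1\}^n$, and let $y=2z-\mathbf{1}$. Let $X_0$ be the uniform lottery. If $w$ is a difference of valuations, then $w(z)-w(X_0)=\ell\cdot y+y^\top Qy$ for some vector $\ell$ and some $Q$ with zero diagonal. Introduce a sign $y_0$ and apply~\cite{CW04} to $y_0\,\ell\cdot y+y^\top Qy$. This form is unchanged when all signs are flipped, so we may take $y_0=1$. Lemma~\ref{lem:center} and Theorem~\ref{thm:forward} give the algorithm.

For hardness, take a symmetric $Q$ with zero diagonal, and let $\mu=\max_{j,k}|Q_{jk}|$. Fixing the two signs at a largest entry and choosing the rest at random shows that $\mathrm{QP}(Q)\ge\mu$. Take $n$ columns of a Hadamard matrix of order $r\le2n$, and let $\sigma_1,\dots,\sigma_r\in\{\pm1\}^n$ be the rows. With $\circ$ the coordinatewise product, define
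\[
Q_c(y)=(\sigma_c\circ y)^\top Q\,(\sigma_c\circ y).
\]
Each $Q_c$ has maximum $\mathrm{QP}(Q)$. The columns are orthogonal, so $\sum_cQ_c=0$.

Let $u_c(z)=Q_c(2z-\mathbf{1})-Q_c(-\mathbf{1})+b(z)$, where $b$ puts weight $8n\mu$ on every good and every pair. Then $u_c$ has non-negative weights, $M(u_c)=O(n^3\mu)$ and $\bar u=b$. The gain of outcomes $y^1,\dots,y^r$ is $\frac1r\sum_cQ_c(y^c)$, so $G^*=\mathrm{QP}(Q)$.

Suppose revenue is $(\log n)^{-\gamma}$-approximable with $\gamma<\gamma_0$. Apply~\eqref{eq:nine} with $L=n^4$. The copies contain $\poly(n)$ goods, so $\E[G]\ge\Omega((\log n)^{-\gamma})\,\mathrm{QP}(Q)$. Since $G\le\mathrm{QP}(Q)$, repetition finds a gain of this order with high probability. The best of the vectors $\sigma_c\circ y^c$ then beats the hardness factor of~\cite{ABHKS05}.

We also verify the claim about the signed problem made in the abstract and the introduction. For a graph with edge set $E$, let $w(z)=\sum_jz_j-\sum_{\{j,k\}\in E}z_jz_k$. Any $z$ yields an independent set of size at least $w(z)$, by deleting one endpoint of each induced edge. So maximizing $w$ is NP-hard to approximate within $n^{1-\gamma}$ for every $\gamma>0$~\cite{Zuc07}.

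\paragraph{(b) Bipartite cuts.} Let $x$ and $y$ be the $\pm1$ labels of the two sides of the graph, and let $X_0$ be the uniformly random cut. If $w$ has the matrix $W$ of signed edge weights, then
\[
w(\mathrm{cut}(x,y))-w(X_0)=-\tfrac12x^\top Wy .
\]
The algorithm follows from~\cite{RS09}, Lemma~\ref{lem:center} and Theorem~\ref{thm:forward}.

The class is closed under copying, since a cut in a disjoint union is a tuple of cuts. Given $W$, let $b$ put weight $\max_{j,k}|W_{jk}|\le\|W\|$ on every edge, and consider the list $(b+w,b-w)$. The gain of two cuts is $\frac14\big((x^2)^\top Wy^2-(x^1)^\top Wy^1\big)$. So $G^*=\|W\|/2$, and one of the two cuts has $|x^\top Wy|\ge2G$. The values in the list are at most $\|W\|$ times twice the number of edges. By Theorem~\ref{thm:equiv} and repetition, $\alpha$-approximability of revenue lets us approximate $\|W\|$ to every constant ratio below $\alpha$. The hardness result of~\cite{RS09} completes the proof.

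\paragraph{(c) OXS valuations.} An OXS valuation assigns to a bundle the weight of a maximum-weight matching of its items to slots. We use the following pair, as in~\cite{CW20}. There are $2h$ items, and $S$ is a uniformly random set of $h$ of them. Let $v(T)=\min\{|T|,h\}$. Let $v_S$ agree with $v$ except that $v_S(S)=h-1$. Both are OXS. For $v_S$, use $h-1$ slots that accept every item and one slot that accepts the items outside $S$.

On the list $(v,v_S)$ we have $G=\frac14(\mathbf{1}[x_1=S]-\mathbf{1}[x_2=S])$, $G^*=1/4$ and $M=h$. As $r=2$ is prime, no padding is needed. Every type in Section~\ref{sec:converse} is then a scaled disjoint union of copies of $v$ and $v_S$, and so is OXS. A value or demand query to such a type splits into one query per copy.

Take $L=\lceil h^{3/\gamma}\rceil$. The instance has $n\le8hL$ items, so $n^{\gamma-1}\ge h^2/(8L)$. If revenue were $n^{\gamma-1}$-approximable, \eqref{eq:nine} would give $\E[G]\ge1/L$ for large $h$. We would then find $S$ with probability $1/\poly(h)$, using $\poly(h)$ queries to $v_S$. But a query to $v_S$ can be answered as for $v$, unless the set queried, or the set demanded by $v$, is $S$. So the probability of finding $S$ is at most $\poly(h)/\binom{2h}h$, a contradiction.\qed

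\section{Bidders with Restricted Interests}\label{app:restricted}

\subsection{Proof of Theorem~\ref{thm:ca}}
Here $M(t)=t([n])$. We may assume that $\epsilon\le\min\{\alpha,1/m\}$. Let $\tau\ge0$ be the least number with $\sum_i\Pr[M(t_i)>\tau]\le1/2$. Call a type \emph{high} if $M(t)>\tau$, and \emph{low} otherwise. Let $W$ be the expected optimal welfare when high types are replaced by the zero valuation. Let $H_i$ be the optimal revenue from bidder $i$ alone when her low types are replaced by the zero valuation. We claim that
\begin{equation}\label{eq:split}
\opt\le W+\sum_iH_i .
\end{equation}
By IR, low types pay at most $W$ in total. The interim lotteries and prices of bidder $i$'s high types form a truthful menu for them. If a price in this menu is negative, raise all its prices until the smallest is zero, which keeps it truthful and IR. After adding $\emptyset$ at price $0$, the menu shows that these types pay at most $H_i$. This proves~\eqref{eq:split}.

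We run one of the following three mechanisms, chosen uniformly. Their revenues $R_1,R_2,R_3$ are non-negative.

\paragraph{First mechanism.} Offer the set of all items at price $\tau$ to the bidders in turn. If $\tau>0$ then $\sum_i\Pr[M(t_i)\ge\tau]>1/2$. So $R_1\ge(1-e^{-1/2})\tau\ge\tau/3$.

\paragraph{Second mechanism.} By Theorem~\ref{thm:forward}, compute for each $i$ an exactly truthful menu that earns at least $\alpha H_i/2$ when low types are replaced by zero. Delete the options priced at most $\tau$, but always allow buying nothing. This loses at most $\tau\Pr[t_i\text{ is high}]$, and now only high types buy. Offer the menus in turn until someone buys. Each bidder is reached with probability at least $1/2$, independently of her type. So $R_2\ge(\alpha\sum_iH_i-\tau)/4$.

\paragraph{Third mechanism.} Consider the allocation rule that runs the welfare algorithm with high types replaced by zero, and gives high types nothing. Let $Y_i(s)$ be bidder $i$'s interim lottery under this rule. By sampling, obtain numbers $a_i(t,s)\ge0$ with
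\[
t(Y_i(s))-\epsilon M(t)\le a_i(t,s)\le t(Y_i(s)).
\]
Then $a_i(t,t)\le\tau$ and $\sum_i\E[a_i(t_i,t_i)]\ge\beta W-\tau$. Let $\eta(P)=\sum_i\Pr[a_i(t_i,t_i)\ge P]\le m$, and choose $P>0$ to maximize $P\eta(P)$. Splitting the integral at $\tau/m$,
\[
\beta W-\tau\le\int_0^\tau\eta(P')\,dP'\le\tau+P\eta(P)\ln m .
\]

For each $i$, find $y_i\ge0$ that maximizes $\sum_{t,s}y_i(t,s)(a_i(t,s)-P/2)$, subject to row $t$ summing to at most $f_i(t)$ and column $s$ summing to at most $f_i(s)$. Let $u_i(t),\rho_i(s)\ge0$ be optimal dual variables.

A bidder who reports $t$ is represented by $s$ with probability $y_i(t,s)/f_i(t)$. In that case she pays $P/2+\rho_i(s)$ and receives the bundle that the rule gives her representative. With the remaining probability she receives nothing and pays nothing, and her representative is drawn in proportion to the unused column capacities. Under truthful reporting, the representatives are distributed as $\D$.

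Measure values by $a_i$ for a moment. By complementary slackness, type $t$ has utility $u_i(t)\ge0$ when truthful. By dual feasibility, no report gives her more. True utilities exceed these estimates by between $0$ and $\epsilon M(t)$, so the mechanism is IR and $\epsilon$-BIC.

If $a_i(t,t)\ge P$, then row $t$ or column $t$ is saturated, because $y_i$ is optimal. So the $y_i$ have total mass at least $\eta(P)/2$, and $R_3\ge P\eta(P)/4\ge(\beta W-2\tau)/(4\ln m)$.

\paragraph{Conclusion.} Substituting the three bounds in~\eqref{eq:split},
\[
\opt\le\frac{4R_3\ln m+6R_1}\beta+\frac{4R_2+3R_1}\alpha ,
\]
which proves the first claim. For pairwise complements, $\alpha=\Omega(1/\log n)$ by Appendix~\ref{app:apps}. Abraham et al.~\cite{ABDR12} give a polynomial-time $(1/k)$-approximation of welfare for valuations with non-negative weights on sets of at most $k$ items, so we may take $\beta=1/2$.\qed

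\subsection{Proof of Theorem~\ref{thm:network}}
An outcome is $z\in\{0,1\}^m$. Each type of bidder $i$ has the form $z_i(a+\sum_{j\ne i}b_jz_j)$ with $a,b_j\ge0$. The outcome $\mathbf{1}$ satisfies~\eqref{eq:scale} for every type. By Proposition~\ref{prop:responder}, it is enough to give a $(1/514)$-responder.

Let $w$ be admissible and let $\bar\Phi=\E_\D[\Phi_{\vec s}]$. This polynomial has non-negative coefficients, so $0\le\bar\Phi(z)\le\bar\Phi(\mathbf{1})$. With $y=2z-\mathbf{1}$, write
\[
\Phi_{\vec s}(z)-\bar\Phi(z)=c+\ell\cdot y+y^\top Qy ,
\]
where $Q$ has zero diagonal and its row $i$ collects the quadratic terms of bidder $i$. Then $c$, $\ell$ and $Q$ have mean zero, and the rows of $Q$ are independent. Therefore
\[
\E\big[\max_z\Phi_{\vec s}(z)\big]\le\bar\Phi(\mathbf{1})+\E\|\ell\|_1+\E\|Q\| .
\]
We describe three rules, with expected virtual welfare $V_1,V_2,V_3$.

The first rule outputs $\mathbf{1}$, so $V_1=\bar\Phi(\mathbf{1})$. The second sets each $y_i$ to the sign of $\ell_i$, so $V_2\ge\E\|\ell\|_1-\E\|Q\|$.

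The third picks a uniformly random set $S$ of bidders, with complement $\bar S$. Each off-diagonal entry lies in the block $Q_{S\bar S}$ with probability $1/4$, so $\E\|Q_{S\bar S}\|\ge\E\|Q\|/4$. Using only this block, the algorithm of~\cite{AN06} finds sign vectors $x$ and $x'$ with $\E[x^\top Q_{S\bar S}\,x']\ge\E\|Q\|/8$. Set $y=x'$ on $\bar S$. On $S$, draw the $y_i$ independently with means $x_i/16$. Finally, flip all signs with probability $1/2$.

The flip makes the linear term vanish in expectation and leaves the quadratic term unchanged. Given $S$, the rows in $\bar S$ have mean zero and are independent of $y$, so they contribute zero. The rows in $S$ contribute
\[
\frac1{16}\E[x^\top Q_{S\bar S}\,x']+\frac1{256}\E[x^\top Q_{SS}\,x]\ \ge\ \Big(\frac1{128}-\frac1{256}\Big)\E\|Q\| .
\]
Since $\bar\Phi\ge0$, we get $V_3\ge\E\|Q\|/256$.

Hence $V_1+V_2+512V_3\ge\E[\max_z\Phi_{\vec s}(z)]$. Running the three rules with probabilities $1/514$, $1/514$ and $512/514$ gives the responder.\qed

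\end{document}
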